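# A Convergence Theory for Safeguarded Arbitrary Norm Trust-Region Methods at Singular Solutions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the trust-region algorithm of El Hallabi and Tapia for $F(x)=0$, where $F$ is now a continuously differentiable map between Banach spaces with arbitrary norms. We add one test: a step may be no longer than $\kappa(p)$, where $p$ is its predicted reduction and $\kappa$ is a nondecreasing function, at least of order $\sqrt p$ near zero. Accumulation points remain stationary. Suppose that one of them is a solution near which $F$ is analytic, and at which $F'$ has finite-dimensional kernel and closed complemented range. We prove that if $\kappa(t)/t$ is integrable near zero, then the whole sequence converges and has finite length. The solution may be singular and nonisolated, and nothing is assumed about the norms. The integrability condition is also necessary. At accumulation points that are not solutions, convergence can fail even for polynomial $F$. It holds there in finite dimensions if $F$ and the residual norm are definable in one o-minimal structure and $\kappa(t)=O(\sqrt t)$.

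**Key Words:** trust region, arbitrary norms, singular solutions, Banach spaces, Łojasiewicz inequality, convergence of the iterates.

## 1. Introduction

We study the nonlinear equation

$$F(x)=0, \tag{1}$$

where $F:X\to Y$ is a continuously differentiable map between real Banach spaces. Our interest is in solutions at which $F'$ is not invertible, and in norms with no smoothness or algebraic structure.

Trust-region methods globalize Newton's method by taking the step from the subproblem

$$\text{minimize}\quad \|F(x_k)+F'(x_k)s\|_a \tag{2a}$$

$$\text{subject to}\quad \|s\|_b\le\mu_k . \tag{2b}$$

Euclidean norms give the Levenberg-Marquardt method, and Duff, Nocedal and Reid [9] use the $\ell_1$ and $\ell_\infty$ norms. Powell [20] and Yuan [24] established approach to stationarity for such methods, and Cartis, Gould and Toint [6] bounded the number of evaluations needed. El Hallabi and Tapia [11] allow any two norms on $\mathbb R^n$. Their main result, Theorem 6.1 of [11], states that all accumulation points are stationary for $f=\|F\|_a$ when the initial level set is bounded. Using Eisenstat and Walker [10], they deduce that the iterates converge if the Jacobian is nonsingular at some accumulation point.

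Two approaches to convergence without nonsingularity are known. The first restricts the singularity. Decker, Keller and Kelley [7] analyze Newton's method at singular points of special structure. Fan [12] assumes a local error bound, and Ahookhosh, Fleming and Vuong [2] a Hölderian one, both in Euclidean norms.

The second approach uses a Kurdyka-Łojasiewicz inequality [15] for the merit function. Absil, Mahony and Andrews [1] and Noll and Rondepierre [18] treat trust-region methods for smooth merit functions. Pauwels [19] and Lewis and Tian [16] treat the prox-linear method for definable composite functions with a $C^2$ inner map. Xu, Li and Pong [23] treat several methods for weakly convex functions. In infinite dimensions, the inequality of Simon [22] and its extensions [13] apply to analytic functionals with Fredholm Hessian. These results do not cover a general norm. Such a norm is neither analytic nor definable, and even a convex function can violate the Kurdyka-Łojasiewicz inequality [3].

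In this work we show that, at a solution, the norms do not matter. Let $F$ be analytic near a solution $x_*$, and let $F'(x_*)$ have finite-dimensional kernel and closed complemented range. We prove that every nearby point $x$ admits an inexact Newton step, with any prescribed forcing term, of length $O(\|F(x)\|^\alpha)$ for some $\alpha>0$. We then add to the algorithm of [11] a test $\|s\|\le\kappa(p)$, where $p$ is the predicted reduction. If $\kappa(t)/t$ is integrable near zero, iterates that accumulate at $x_*$ converge to $x_*$ with finite length. To our knowledge this is new for general norms even in $\mathbb R^n$. Some modification is unavoidable: on a polynomial system with bounded level sets, the original algorithm can alternate forever between neighborhoods of two solutions.

Section 2 records properties of the local model, and Section 3 states the algorithm. Section 4 reviews the geometric tools. The inexact Newton property is proved in Section 5, together with an inequality for nonzero residuals. Section 6 contains the main theorem. In Section 7 we give conditions for convergence to a solution, and in Section 8 we obtain rates. Section 9 shows that several of the hypotheses are necessary, and Section 10 concludes.

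## 2. The Local Model and Optimality Conditions

We write $\|\cdot\|$ for both the norm $\|\cdot\|_a$ of $Y$ and the norm $\|\cdot\|_b$ of $X$, and $|\cdot|$ for Euclidean norms. For $x,s\in X$ and $\mu>0$ let

$$f(x)=\|F(x)\|,\qquad m_x(s)=\|F(x)+F'(x)s\|,\qquad \Delta(x,\mu)=f(x)-\inf_{\|s\|\le\mu}m_x(s). \tag{3}$$

We call $x$ *stationary* if $m_x(s)\ge f(x)$ for all $s$. In $\mathbb R^n$ this is the usual notion [11, Proposition 2.1]. Solutions are stationary, and a stationary point at which $F'$ is onto is a solution.

**Lemma 2.1.** *For all $\mu,r>0$,*

$$\Delta(x,\mu)\ge\min(1,\mu/r)\,\Delta(x,r). \tag{4}$$

*The function $\Delta(\cdot,1)$ is continuous, and it vanishes exactly at the stationary points.*

*Proof.* By convexity, $f(x)-m_x(\theta s)\ge\theta\,(f(x)-m_x(s))$ for $0\le\theta\le1$. This gives (4) and the last assertion. Continuity holds because $|m_x(s)-m_y(s)|\le\|F(x)-F(y)\|+\|F'(x)-F'(y)\|$ for $\|s\|\le1$. □

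## 3. The Safeguarded Trust-Region Algorithm

Fix scalars

$$0<c_0<1,\qquad 0<c_1\le c_2<1,\qquad c_3>0,\qquad 0<\beta\le1,\qquad \delta_{min}>0,$$

and a nondecreasing function $\kappa:(0,\infty)\to(0,\infty]$ such that

$$\kappa(t)\ge c_3\min(\sqrt t,1). \tag{5}$$

Choose $x_0\in X$ and $\delta_0\ge\delta_{min}$. Iteration $k$ proceeds as follows.

STEP 1. If $x_k$ is stationary, stop. Otherwise set $\mu_k=\delta_k$.

STEP 2. Find $s_k$ with $\|s_k\|\le\mu_k$ whose predicted reduction $p_k=f(x_k)-m_{x_k}(s_k)$ satisfies $p_k\ge\beta\Delta(x_k,\mu_k)$.

STEP 3. If

$$f(x_k+s_k)\le f(x_k)-c_0p_k \tag{6a}$$

and

$$\|s_k\|\le\kappa(p_k), \tag{6b}$$

accept the step, set $x_{k+1}=x_k+s_k$, and go to STEP 4. Otherwise choose a new $\mu_k\in[c_1\|s_k\|,c_2\|s_k\|]$ and return to STEP 2.

STEP 4. Choose any $\delta_{k+1}\ge\delta_{min}$.

By Lemma 2.1, $p_k>0$. STEP 2 can always be carried out if $\beta<1$. If $\beta=1$ we assume that (2) has a solution, which is so when $X$ is reflexive.

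**Definition 3.1.** A nondecreasing function $\psi:(0,\infty)\to(0,\infty]$ is a *Dini function* if $\int_0^{t_0}\psi(t)\,dt/t<\infty$ for some $t_0>0$. We set $\psi(0)=0$.

**Remark.** The case $X=Y=\mathbb R^n$, $\beta=1$, $\kappa\equiv\infty$ includes the algorithm of [11] with Powell's acceptance test, which is choice (22a) there. Test (6b) needs no evaluation of $F$. Admissible Dini functions include $\kappa(t)=M\sqrt t$ and the much more permissive $\kappa(t)=M/\log^2(2+1/t)$. Related restrictions on the step appear in [1], [12] and [18].

## 4. Tools from O-minimal and Analytic Geometry

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

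An analytic map, restricted to a sufficiently small ball, is definable in the structure $\mathbb R_{an}$. The larger structure $\mathbb R_{an,\exp}$ also contains all $\ell_p$ norms. We use the following facts from [8].

(D1) Sets and maps described by first-order formulas in definable data are definable. This covers derivatives, suprema and dual norms.

(D2) A definable real function on $(0,1)$ is $C^1$ and monotone on some interval $(0,t_0]$.

(D3) A definable family of nonempty sets has a definable selection.

(D4) A function definable in $\mathbb R_{an}$ that tends to $0$ as $t\downarrow0$ is $O(t^\alpha)$ for some $\alpha>0$.

**Lemma 4.1.** *If $z:(0,t_0]\to\mathbb R^d$ is bounded and definable, then $|\dot z|$ is integrable near $0$, and $t|\dot z(t)|\to0$ as $t\downarrow0$.*

*Proof.* By (D2) each coordinate is $C^1$, monotone and bounded near $0$, which gives integrability. Again by (D2), $t|\dot z(t)|$ has a limit in $[0,\infty]$. A nonzero limit would contradict integrability. □

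We also use two facts about analytic maps. The ring of germs of real analytic functions at $0\in\mathbb R^d$ is Noetherian [21]. The implicit function theorem in Banach spaces yields an analytic implicit function when the data are analytic [5].

## 5. A Fundamental Property of Singular Solutions

**Definition 5.1.** A solution $x_*$ of (1) is *tame* if one of the following holds.

(A) $F$ is analytic near $x_*$, and $F'(x_*)$ has finite-dimensional kernel and closed complemented range.

(B) $X$ and $Y$ are finite-dimensional, and the restriction of $F$ to some neighborhood of $x_*$ is definable.

The condition on $F'(x_*)$ in (A) holds for Fredholm operators. It also holds for every $Y$ when $X$ is finite-dimensional. Neither (A) nor (B) requires a norm to be smooth or definable.

**Theorem 5.1.** *Let $x_*$ be a tame solution and let $\eta>0$. There exist a neighborhood $U$ of $x_*$ and a Dini function $\psi$ such that every $x\in U$ admits a step $s$ with*

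$$\|F(x)+F'(x)s\|\le\eta\|F(x)\|,\qquad \|s\|\le\psi(\|F(x)\|). \tag{7}$$

*In case (A) one can take $\psi(t)=Ct^\alpha$ with $C,\alpha>0$.*

We need two lemmas. The first adapts the curve argument of Kurdyka [15] to vector-valued maps.

**Lemma 5.1.** *Let $g$ be a definable $C^1$ map from a neighborhood of $0\in\mathbb R^d$ into $\mathbb R^l$, with $g(0)=0$, and let $\eta>0$. There is a Dini function $\psi$ such that every $z$ near $0$ admits $h\in\mathbb R^d$ with*

$$|g(z)+g'(z)h|\le\eta|g(z)|,\qquad |h|\le\psi(|g(z)|).$$

*If $g$ is analytic, one can take $\psi(t)=Ct^\alpha$.*

*Proof.* Let $K$ be a small closed ball centered at $0$. Where $g(z)=0$ we take $h=0$. We may therefore assume that $|g|$ takes all sufficiently small positive values on $K$. Define

$$\lambda(z)=\min\bigl(1,\ \inf\{|h| : |g(z)+g'(z)h|\le\eta|g(z)|\}\bigr),$$

$$\Lambda(t)=\sup\{\lambda(z): z\in K,\ |g(z)|=t\},$$

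with $\inf\emptyset=\infty$. By (D1) and (D3) there is a definable curve $z(t)\in K$ with $|g(z(t))|=t$ and $\lambda(z(t))\ge\Lambda(t)/2$.

Write $g(z(t))=t\,e(t)$, where $|e(t)|=1$. For $h=-t\dot z(t)$ we have

$$g(z(t))+g'(z(t))h=te-t(e+t\dot e)=-t^2\dot e .$$

By Lemma 4.1 the right side is $o(t)$. Hence $\lambda(z(t))\le t|\dot z(t)|$ for small $t$, and so

$$\Lambda(t)<\psi(t):=t+2t|\dot z(t)|.$$

By Lemma 4.1, $\psi(t)\to0$ and $\psi(t)/t$ is integrable near $0$. By (D2), $\psi$ is nondecreasing on some interval $(0,t_0]$, and we extend it by a constant. Whenever $z\in K$ and $\psi(|g(z)|)<1$ with $0<|g(z)|\le t_0$, the infimum defining $\lambda(z)$ is less than $\psi(|g(z)|)$. This provides $h$. The last assertion follows from (D4). □

The second lemma replaces a map into a Banach space by finitely many of its components. It is a first-order relative of Cartan's theorem on division with bounds; see [14, Chapter II].

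**Lemma 5.2.** *Let $\phi$ be an analytic map from a neighborhood of $0\in\mathbb R^d$ into $Y$. There exist $u_1,\dots,u_l\in Y^*$ and $C>0$ such that $g=(u_1\circ\phi,\dots,u_l\circ\phi)$ satisfies*

$$\|\phi(z)+\phi'(z)h\|\le C\bigl(|g(z)+g'(z)h|+|g(z)|\,|h|\bigr) \tag{8}$$

*for all $z$ near $0$ and all $h\in\mathbb R^d$.*

*Proof.* The germs $u\circ\phi$, $u\in Y^*$, generate an ideal in a Noetherian ring. Finitely many of them therefore generate it, and we take these as the components of $g$. For large integers $N$, let $S_N$ be the set of $u\in Y^*$ such that

$$|u(\phi(z)+\phi'(z)h)|\le N\bigl(|g(z)+g'(z)h|+|g(z)|\,|h|\bigr)\quad\text{for all } |z|\le1/N,\ h\in\mathbb R^d .$$

Each $S_N$ is closed, convex and symmetric.

Given $u\in Y^*$, we have $u\circ\phi=a^Tg$ near $0$ for some analytic map $a$. Then

$$u(\phi+\phi'h)=a^T(g+g'h)+(a'h)^Tg,$$

so $u\in S_N$ for large $N$. By Baire's theorem some $S_N$ has an interior point. Being convex and symmetric, it contains a ball centered at $0$. Taking the supremum over this ball and using the Hahn-Banach theorem, we obtain (8). □

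*Proof of Theorem 5.1.* Case (B) follows from Lemma 5.1 and the equivalence of norms in finite dimensions. In case (A) we use a Lyapunov-Schmidt reduction, as Simon [22] does.

Assume that $x_*=0$ and let $L=F'(0)$. Write $X=\ker L\oplus X_1$ with $X_1$ closed, and identify $\ker L$ with $\mathbb R^d$. Let $P$ be a bounded projection of $Y$ onto the range of $L$. Since $L:X_1\to PY$ is an isomorphism, there is an analytic map $\chi$ from a neighborhood of $0\in\ker L$ into $X_1$ with

$$\chi(0)=0,\qquad PF(z+\chi(z))=0 .$$

Put $\phi(z)=F(z+\chi(z))$, and let $g$ be given by Lemma 5.2. If $d=0$, then $z$, $\phi$, $g$ and $h$ below are all zero. The letter $C$ denotes constants depending only on $F$ and on these choices.

Every $x$ near $0$ can be written as $x=\bar x+w$, where $\bar x=z+\chi(z)$ and $w\in X_1$, and both $z$ and $w$ tend to $0$ with $x$. We have

$$PF(x)=PF(x)-PF(\bar x)=Lw+o(\|w\|)\quad\text{as } x\to0 .$$

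Since $L$ is bounded below on $X_1$, this gives

$$\|w\|\le Cf(x),\qquad |g(z)|\le C\|F(\bar x)\|\le Cf(x). \tag{9}$$

Let $h$ be given by Lemma 5.1 for $g$, with a forcing term $\eta'$ to be chosen. By (9), $|h|=O(f(x)^\alpha)$, and we may take $\alpha\le1$. Set

$$s=-w+h+\chi'(z)h .$$

Then $\|s\|=O(f(x)^\alpha)$, and

$$F(x)+F'(x)s=[\phi(z)+\phi'(z)h]+[F(x)-F'(x)w-F(\bar x)]+[F'(x)-F'(\bar x)](h+\chi'(z)h).$$

As $F'$ is Lipschitz near $0$, the last two terms have norms at most $C\|w\|^2$ and $C\|w\|\,|h|$. From (8) and (9) we obtain

$$m_x(s)\le Cf(x)\bigl(\eta'+f(x)+|h|\bigr),$$

where $C$ does not depend on $\eta'$. Choosing $\eta'=\eta/(2C)$, and then $U$ small enough, gives (7). □

At a point with nonzero residual the norm does matter, as Example 9.3 will show. For definable norms the following inequality takes the place of Theorem 5.1. It requires no Lipschitz continuity of $F'$. The proof applies Kurdyka's argument to a primal-dual function, in the spirit of [17], and moves the multiplier in the manner of Brøndsted and Rockafellar [4].

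**Theorem 5.2.** *Let $X=\mathbb R^n$ and $Y=\mathbb R^q$. Let $\|\cdot\|_a$ and the restriction of $F$ to a neighborhood of $x_*$ be definable in the same structure. There exist a neighborhood $K$ of $x_*$, a scalar $\bar t>0$, and a positive, nonincreasing, integrable function $\omega$ on $(0,\bar t\,]$ such that*

$$\omega(t)\left(\frac{\Delta(x,\mu)}{\mu}+\sqrt{\Delta(x,\mu)}\right)\ge1 \tag{10}$$

*whenever $x\in K$, $\mu>0$ and $t=f(x)-f(x_*)\in(0,\bar t\,]$.*

*Proof.* Let $K$ be a small closed Euclidean ball centered at $x_*$, and let $D$ be the unit ball of the norm dual to $\|\cdot\|_a$. Let $Z$ be the definable set of triples $(x,v,\nu)$ with $x\in K$, $v\in D$, and $\nu$ normal to $D$ at $v$. On $Z$ define

$$\tau=v^TF(x)-f(x_*),\qquad G=|F'(x)^Tv|+|F(x)-\nu| .$$

We claim that there is a positive, nonincreasing, integrable function $\omega_0$ on some interval $(0,t_0]$ such that

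$$2\,\omega_0(\tau)\,G\ge1\quad\text{whenever } 0<\tau\le t_0 . \tag{11}$$

By o-minimality, either $\tau$ omits all small positive values, and the claim is void, or it takes all of them. In the latter case let $\Gamma(t)$ be the infimum of $G$ on $\{\tau=t\}$. Choose a definable curve in $Z$ along which $\tau=t$ and $G\le\Gamma(t)+t$.

The function $t'\mapsto\nu(t)^Tv(t')$ is maximal at $t'=t$, so $\nu^T\dot v=0$. Differentiating $\tau=t$ gives

$$1=\dot v^T(F(x)-\nu)+v^TF'(x)\dot x\le(\Gamma(t)+t)\,\ell(t),\qquad \ell=|\dot x|+|\dot v| .$$

The function $\ell$ is integrable by Lemma 4.1, and monotone near $0$ by (D2). Let $\omega_0=\ell$ if $\ell$ is nonincreasing, and let $\omega_0$ be a constant upper bound for $\ell$ otherwise. Since $t\,\omega_0(t)\to0$, (11) holds for small $t_0$.

Now let $x\in K$ and $0<t=f(x)-f(x_*)\le t_0$, and write $\Delta=\Delta(x,\mu)$. The minimax theorem provides $u\in D$ with

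$$\Delta=[f(x)-u^TF(x)]+\mu\|F'(x)^Tu\|_{b^*},$$

where $\|\cdot\|_{b^*}$ is dual to $\|\cdot\|_b$. Both terms are nonnegative. Let $v$ be the Euclidean projection of $u+F(x)$ onto $D$, and put $\nu=u+F(x)-v$. Then $(x,v,\nu)\in Z$, and $\nu^T(u-v)\le0$ yields

$$|v-u|^2\le(v-u)^TF(x)\le f(x)-u^TF(x)\le\Delta .$$

Consequently $t-\Delta\le\tau\le t$ and $G\le C(\Delta/\mu+\sqrt\Delta)$, with $C$ independent of $x$ and $\mu$.

If $\Delta\le t/2$, we apply (11). Otherwise $\sqrt\Delta>\sqrt{t/2}$. In both cases (10) holds with $\omega(t)=2C\omega_0(t/2)+\sqrt{2/t}$. □

## 6. Global Convergence of the Safeguarded Algorithm

We can now state the main result.

**Theorem 6.1.** *Let $F:X\to Y$ be continuously differentiable, where $X$ and $Y$ are Banach spaces with arbitrary norms. Every iteration of the algorithm of Section 3 ends after finitely many trial steps. If the algorithm does not stop, every accumulation point $x_*$ of $\{x_k\}$ is stationary. Moreover,*

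$$\sum_k\|x_{k+1}-x_k\|<\infty\qquad\text{and}\qquad x_k\to x_*$$

*in each of the following cases.*

(a) *$x_*$ is a tame solution and $\kappa$ is a Dini function.*

(b) *$X$ and $Y$ are finite-dimensional, $\|\cdot\|_a$ and the restriction of $F$ to a neighborhood of $x_*$ are definable in the same structure, and $\kappa(t)=O(\sqrt t)$ as $t\downarrow0$.*

The stationarity assertion is a routine extension of [11, Theorem 6.1]. The new content lies in cases (a) and (b). The proof rests on two lemmas, which we prove afterwards.

**Lemma 6.1.** *Let $\epsilon>0$ and $0<r\le\min(\delta_{min},c_3,c_3^2\beta\epsilon)$. Suppose that $\Delta(x_k,\mu)\ge\epsilon\mu$ for $0<\mu\le r$, and that*

$$\|F(x_k+s)-F(x_k)-F'(x_k)s\|\le(1-c_0)\beta\epsilon\|s\|\quad\text{for }\|s\|\le r. \tag{12}$$

*Then iteration $k$ accepts a step after finitely many trials, and this step has $p_k\ge c_1\beta\epsilon r$.*

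**Lemma 6.2.** *Let a point $x_*$ and the function $\kappa$ satisfy (a) or (b), and put $t_k=f(x_k)-f(x_*)$. There exist $R,\bar t>0$ and an integrable function $W\ge0$ on $(0,\bar t\,]$, independent of the iterates, such that every accepted step with $\|x_k-x_*\|\le R$ and $0\le t_{k+1}<t_k\le\bar t$ satisfies*

$$\|s_k\|\le\int_{t_{k+1}}^{t_k}W(t)\,dt . \tag{13}$$

*Proof of Theorem 6.1.* If $x_k$ is not stationary, then by Lemma 2.1 the hypotheses of Lemma 6.1 hold with $\epsilon=\Delta(x_k,1)$ and a small $r$. So each iteration is finite.

Let $x_*$ be an accumulation point. By (6a), $f(x_k)$ decreases strictly to $f(x_*)$, and $p_k\to0$. Suppose that $\Delta(x_*,1)=2\epsilon>0$. By Lemma 2.1 and the continuity of $F'$ at $x_*$, one value of $r$ satisfies the hypotheses of Lemma 6.1 at all iterates near $x_*$. Then $p_k\ge c_1\beta\epsilon r$ for infinitely many $k$, a contradiction. Hence $x_*$ is stationary.

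Now assume (a) or (b). Since $x_*$ is an accumulation point and $t_k\downarrow0$, there is an index $j$ with

$$t_j\le\bar t,\qquad \|x_j-x_*\|+\int_0^{t_j}W\le R .$$

Summing (13), as in [1], shows by induction that $\|x_k-x_*\|\le R$ for all $k\ge j$. It follows that

$$\sum_{i\ge k}\|s_i\|\le\int_0^{t_k}W(t)\,dt\qquad(k\ge j). \tag{14}$$

Thus $\{x_k\}$ is a Cauchy sequence, and its limit is $x_*$. □

It remains to prove the two lemmas.

*Proof of Lemma 6.1.* A trial step $s$ with $\|s\|\le r$ has predicted reduction

$$p\ge\beta\Delta(x_k,\|s\|)\ge\beta\epsilon\|s\| .$$

By (12), $f(x_k+s)\le m_{x_k}(s)+(1-c_0)p$, which is (6a). Also $\|s\|\le c_3$ and $\|s\|^2\le c_3^2\beta\epsilon\|s\|\le c_3^2p$, so (5) gives (6b).

Hence only steps longer than $r$ are rejected. The radius starts at $\delta_k\ge r$, so it never falls below $c_1r$. Each rejection multiplies it by at most $c_2$, so there are finitely many rejections. The accepted step has $p_k\ge\beta\Delta(x_k,c_1r)\ge c_1\beta\epsilon r$. □

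*Proof of Lemma 6.2.* We treat the two cases separately.

*Case (a).* Here $t_k=f(x_k)$. Apply Theorem 5.1 with $\eta=1/2$, and choose $R$ so that the closed ball of radius $R$ about $x_*$ lies in $U$. Put $\Omega=\psi+\kappa$, and choose $\bar t$ so that $\Omega(t)/t$ is integrable on $(0,2\bar t\,]$. By (7) and (4),

$$\Delta(x_k,\mu)\ge\frac{t_k}{2}\min\left(1,\frac{\mu}{\psi(t_k)}\right). \tag{15}$$

Since $p_k\le t_k$, test (6b) gives $\|s_k\|\le\kappa(t_k)$. Together with $\|s_k\|\le\mu_k$, this yields

$$\frac{\|s_k\|}{\Omega(t_k)}\le\min\left(1,\frac{\mu_k}{\psi(t_k)}\right).$$

From (15), STEP 2 and (6a) we obtain

$$\|s_k\|\le\frac{2}{\beta c_0}\,\frac{\Omega(t_k)}{t_k}\,(t_k-t_{k+1}).$$

The interval $[\max(t_{k+1},t_k/2),\,t_k]$ has length at least $(t_k-t_{k+1})/2$, and on it $\Omega(2t)/t\ge\Omega(t_k)/t_k$. Therefore (13) holds with

$$W(t)=\frac{4\,\Omega(2t)}{\beta c_0\,t}.$$

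*Case (b).* Take $K$, $\bar t$ and $\omega$ from Theorem 5.2, and choose $R$ so that the closed ball of radius $R$ about $x_*$ lies in $K$. Decrease $\bar t$ so that $\kappa(t)\le M\sqrt t$ on $(0,\bar t/c_0]$ for some $M$.

Write $\Delta=\Delta(x_k,\mu_k)$. By (6a), $p_k\le\bar t/c_0$, so $\|s_k\|\le M\sqrt{p_k}\le M\sqrt\Delta$. Multiplying (10) by $\|s_k\|\le\mu_k$ gives

$$\|s_k\|\le(1+M)\,\omega(t_k)\,\Delta\le\frac{1+M}{\beta c_0}\,\omega(t_k)\,(t_k-t_{k+1}).$$

Since $\omega$ is nonincreasing, (13) holds with $W=(1+M)\omega/(\beta c_0)$. □

In the setting of [11] we obtain the following.

**Corollary 6.1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be analytic, and let $\{x: f(x)\le f(x_0)\}$ be bounded. Let $\|\cdot\|_a$ be an $\ell_p$ norm or a polyhedral norm, let $\|\cdot\|_b$ be arbitrary, and let $\kappa(t)=M\sqrt t$. Then the algorithm either stops at a stationary point or converges to one.*

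*Proof.* An infinite sequence of iterates has an accumulation point, and case (b) applies in $\mathbb R_{an,\exp}$. □

## 7. Convergence to a Solution of $F(x)=0$

We give two results in which the existence of an accumulation point is not assumed. The first says that a full neighborhood of any tame solution is attracted to the solution set, however singular the solution may be.

**Corollary 7.1.** *Let $x_*$ be a tame solution, let $\kappa$ be a Dini function, and let $\epsilon>0$. If $x_0$ is sufficiently close to $x_*$, then the iterates stay within $\epsilon$ of $x_*$, and they either stop at a solution or converge to a solution.*

*Proof.* Take $R\le\epsilon$ in Lemma 6.2, and let $x_0$ satisfy $t_0\le\bar t$ and $\|x_0-x_*\|+\int_0^{t_0}W\le R$. Summing (13) shows that the iterates stay within $R$ of $x_*$ and have finite length. Their last term or limit $\bar x$ is stationary by Theorem 6.1. As $\bar x\in U$, (7) with $\eta=1/2$ gives $f(\bar x)\le f(\bar x)/2$. Hence $F(\bar x)=0$. □

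**Corollary 7.2.** *Let $F=L+T$, where $L$ is a bounded linear operator with finite-dimensional kernel and closed complemented range, and $T$ is analytic and maps bounded sets to relatively compact sets. Let $\{x: f(x)\le f(x_0)\}$ be bounded, let $\kappa$ be a Dini function, and suppose that the algorithm does not stop. Then either $\inf_k f(x_k)>0$, or the iterates converge in norm to a solution.*

*Proof.* Suppose that $f(x_k)\to0$. Then $Lx_k=F(x_k)-T(x_k)$ has a convergent subsequence. Since $\{x_k\}$ is bounded and $L$ has finite-dimensional kernel and closed range, $\{x_k\}$ has an accumulation point $x_*$. Clearly $F(x_*)=0$.

The operator $T'(x_*)$ is compact. The hypothesis on $L$ is equivalent to left invertibility modulo compact operators, so it also holds for $F'(x_*)$. Hence $x_*$ is tame, and Theorem 6.1(a) applies. □

The structural hypothesis on $F$ holds, for example, for Hammerstein integral equations of the second kind on $C[0,1]$ with the maximum norm, a continuous kernel and a polynomial nonlinearity.

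## 8. Rates of Convergence

**Theorem 8.1.** *Assume case (a) of Theorem 6.1, with $x_*$ satisfying (A). Let $\psi(t)=Ct^\alpha$ be given by Theorem 5.1 for $\eta=1/2$, with $\alpha$ decreased if necessary so that $\alpha\le1/2$. If $\alpha=1/2$, then $f(x_k)\to0$ at least q-linearly. If $\alpha<1/2$, then*

$$f(x_k)=O\bigl(k^{-1/(1-2\alpha)}\bigr).$$

*If in addition $\kappa(t)=O(t^\alpha)$, then $\|x_k-x_*\|=O(f(x_k)^\alpha)$.*

*Proof.* Let $t_k=f(x_k)$ and $\epsilon_k=t_k^{1-\alpha}/(2C)$. For large $k$, (15) gives $\Delta(x_k,\mu)\ge\epsilon_k\mu$ whenever $\mu\le Ct_k^\alpha$. Since $F'$ is Lipschitz near $x_*$ and $\alpha\le1/2$, Lemma 6.1 applies with $\epsilon=\epsilon_k$ and $r=\theta\epsilon_k$, where $\theta>0$ is a small constant. Hence

$$t_{k+1}\le t_k-c\,t_k^{2-2\alpha}$$

for some $c>0$. This settles the case $\alpha=1/2$. If $\gamma=1-2\alpha>0$, convexity gives

$$t_{k+1}^{-\gamma}-t_k^{-\gamma}\ge\gamma\,t_k^{-\gamma-1}(t_k-t_{k+1})\ge\gamma c,$$

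and the bound follows by summation. The last assertion follows from (14) and the formula for $W$. □

The safeguard preserves the local behavior established in [11, Theorem 8.1].

**Theorem 8.2.** *Let $\beta=1$, and let $F'(x_*)$ be invertible at an accumulation point $x_*$. Then $F(x_*)=0$, all but finitely many steps are Newton steps, and $x_k\to x_*$ q-superlinearly. The convergence is q-quadratic if $F'$ is Lipschitz near $x_*$.*

*Proof.* The point $x_*$ is stationary, hence a solution. For $x_k$ near $x_*$, the Newton step $s^N$ has length $O(f(x_k))$. By (5), $\|s^N\|\le\min(\delta_{min},\kappa(f(x_k)))$. Thus $s^N$ is the unique solution of the first subproblem, it has $p_k=f(x_k)$, and it satisfies (6b). It satisfies (6a) because $f(x_k+s^N)=o(\|s^N\|)$. The local theory of Newton's method completes the proof. □

## 9. Sharpness of the Hypotheses

We first show that the algorithm of [11] need not converge, whatever its norms and parameters.

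**Example 9.1.** For $x=(\xi,\zeta)\in\mathbb R^2$, $a>0$ and $Q=\xi+\xi^2$, let

$$F(x)=\bigl(Q+(\zeta^2-a^2)^2,\ \ Q^2(5a^2-\zeta^2)\bigr).$$

The level sets of $f$ are bounded, and there are finitely many solutions. At points with $\xi>0$ and $\zeta=\pm a$ we have

$$F(x)=\begin{pmatrix}Q\\4a^2Q^2\end{pmatrix},\qquad F'(x)=\begin{pmatrix}1+2\xi&0\\8a^2Q(1+2\xi)&-2\zeta Q^2\end{pmatrix}.$$

The Jacobian is nonsingular, and Newton's method maps $(\xi,\zeta)$ to $(\xi^2/(1+2\xi),\,-\zeta)$.

Start at $(\xi_0,a)$ with $a$ and $\xi_0$ small and positive. Every Newton step is then shorter than $\delta_{min}$, so it is the unique solution of (2). The ratio $f(x_{k+1})/f(x_k)$ is $O(\xi_k)$, so the step passes every acceptance test allowed in [11]. The residual tends to zero quadratically, but the iterates accumulate at both $(0,a)$ and $(0,-a)$.

Next we show that the condition on $\kappa$ in case (a) is necessary.

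**Example 9.2.** Suppose that $\kappa$ is not a Dini function. Let $X=Y=\mathbb R^3$ with the maximum norm, let $\epsilon=\min(1/2,1-c_0)$, and let

$$F(\xi_1,\xi_2,\xi_3)=\bigl(\xi_1\xi_2/(\epsilon c_3^2),\,0,\,0\bigr).$$

Start at $(a,a,0)$ with $a>0$ small. Multiply $(\xi_1,\xi_2)$ componentwise by $(\epsilon,1-\epsilon)$ and by $(1-\epsilon,\epsilon)$ in turn. At step $k$, also change $\xi_3$ by $\pm d_k$, where $d_k=\min(\kappa(f(x_k)),\delta_{min})$.

Each step solves the linearized equation, so $p_k=f(x_k)$. Also $f(x_{k+1})=\epsilon(1-\epsilon)f(x_k)$, so (6a) holds. The first two components of the step are at most $\max(\xi_1,\xi_2)\le c_3\sqrt{f(x_k)}\le d_k$ in size. Hence the step lies in the first trust region and satisfies (6b).

Since $f(x_k)$ is a geometric sequence and $\kappa$ is not a Dini function, $\sum d_k=\infty$. We can therefore choose the signs so that $\xi_3$ stays bounded, and lies above $1$ and below $0$ infinitely often. All accumulation points are tame solutions, yet the sequence does not converge.

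Finally, case (a) needs $F(x_*)=0$, and case (b) needs a hypothesis on the norm. The next example works for every admissible $\kappa$. It is a discrete version of the familiar spiraling gradient curves (see [1]), with the spiral built into the norm.

**Example 9.3.** Let $X=\mathbb R^2$ be Euclidean, let $\beta=1$, and let

$$F(x)=(x,\ |x|^2/2,\ 1)\in\mathbb R^4 .$$

For large $k$ put

$$z_k=\Bigl(1+\frac1{\log k}\Bigr)(\cos\log k,\ \sin\log k),\qquad d_k=z_k-z_{k-1},\qquad \varphi_k=\sum_{i>k}|d_i|^2 .$$

The sequence $\{z_k\}$ accumulates at every point of the unit circle. We construct a norm on $\mathbb R^4$ for which a tail of $\{z_k\}$ is the iteration sequence.

We have $|d_k|\le C/k$, $\varphi_k\le C/k$ and $|d_{k+1}-d_k|\le C/k^2$. Let $l=\min(j,k)$, $h=|j-k|$, and

$$\Theta_{jk}=\varphi_j-\varphi_k+d_k^T(z_j-z_k)=\pm\sum_{i=l+1}^{l+h}(d_k-d_i)^Td_i .$$

If $h\le l$, then $|\Theta_{jk}|\le Ch^2/l^3$, while comparing polar angles gives $|z_j-z_k|\ge h/(Cl)$. If $h>l$, then $|\Theta_{jk}|\le C/l$, while comparing radii gives $|z_j-z_k|\ge1/(C\log^2l)$. Hence, for large $k_0$,

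$$|\Theta_{jk}|\le\tfrac14|z_j-z_k|^2\qquad(j,k\ge k_0). \tag{16}$$

We also take $k_0$ so large that $|z_k|\le2$ and $|d_k|\le\min(1,c_3,\delta_{min})$ for $k\ge k_0$. Define

$$\Phi(y)=\sup_{k\ge k_0}\bigl\{\varphi_k-d_k^T(y-z_k)-\tfrac14|y-z_k|^2\bigr\}.$$

By (16), $\Phi(z_k)=\varphi_k$. The function $H(y)=\Phi(y)+|y|^2/2$ is finite and convex. Let $\mathcal A$ be the bounded set of pairs $(g,e)$ such that $y\mapsto g^Ty+e$ supports $H$ at some point of the disc $|y|\le3$. With $\lambda=2/c_3^2$, define the norm

$$\|(y,\xi,\zeta)\|_a=\lambda\max\Bigl\{|(y,\xi,\zeta)|,\ \sup_{(g,e)\in\mathcal A}|g^Ty-\xi+(e+B)\zeta|\Bigr\}.$$

If the constant $B$ is large, then $\|(y,\xi,1)\|_a=\lambda(H(y)-\xi+B)$ for $|y|\le3$ and $|\xi|\le4$. Therefore

$$m_x(s)=\lambda\bigl(\Phi(x+s)+\tfrac12|s|^2+B\bigr)\qquad(|x|\le2,\ |s|\le1).$$

At $x=z_{k-1}$, with $k>k_0$, the $k$th term in the definition of $\Phi$ gives

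$$m_x(s)\ge m_x(d_k)+\tfrac\lambda4|s-d_k|^2\qquad(|s|\le1).$$

By convexity, $d_k$ is the unique minimizer of $m_x$. Its predicted reduction is $p=\lambda|d_k|^2/2$, and its actual reduction is $2p$. Since $|d_k|=c_3\sqrt p$ and $|d_k|\le c_3$, both tests in STEP 3 hold. Started at $z_{k_0}$, the algorithm thus generates $z_{k_0+1},z_{k_0+2},\dots$, and it does not converge.

## 10. Summary and Concluding Remarks

The theory of El Hallabi and Tapia gives stationary accumulation points in $\mathbb R^n$, and convergence of the iterates when one of these points is nonsingular. Example 9.1 shows that their algorithm can fail to converge without that hypothesis.

After adding the single test (6b), we have obtained convergence with finite length whenever the iterates accumulate at a tame solution. This holds in arbitrary Banach norms, and it includes all singular and nonisolated solutions of analytic Fredholm equations. Among the functions $\kappa$ admitted in Section 3, exactly the Dini functions give this guarantee. The reason the norms play no role is Theorem 5.1: near a tame solution the linearized equation can be solved to any prescribed relative accuracy by a short step.

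When the residual does not tend to zero, no such result holds for all norms. In finite dimensions we have recovered convergence for definable $C^1$ maps and definable residual norms, with $\kappa(t)=O(\sqrt t)$.

We have used only Powell's acceptance test, and not the more general tests of [11]. We do not know whether the range in (A) must be complemented, or whether closedness suffices.
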